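# Error Bounds for Bi-Lanczos and IDR($s$)-Based Gauss Rules at Determinant-Selected Steps, for Every Matrix and Every Pair of Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-recurrence approximations of $\mathbf u^\top f(A)\mathbf v$ with nonsymmetric $A$ can be ruined by spurious Ritz values, so their error analyses usually assume that the projected matrix is well behaved. We remove this assumption for the bi-Lanczos method with look-ahead, in exact arithmetic, at a step selected by maximizing a weighted Hankel determinant. There is an explicit $\kappa_m=O(\log m\log\log m)$ with the following property. For every matrix $A$, all unit vectors $\mathbf u,\mathbf v$ and every positive $\rho\ge\kappa_m\|A\|$, the selected step $r\in\{0,\dots,m\}$ has all its Ritz values in $|z|<\rho$. If $m\ge\kappa_m\|A\|$, the choice $\rho=m$ gives an error of at most $2\kappa_m(e\kappa_m\|A\|/m)^m$ for the exponential, sine and cosine. This is optimal up to replacing $\|A\|$ by $O(\kappa_m)\|A\|$. No randomness, normality or conditioning hypothesis is used. The selected Gauss rule can be extracted from any IDR($s$) decomposition of length $2m$. In contrast, for every $s\ge2$ the uncorrected IDR($s$) approximation can be arbitrarily inaccurate at the end of each of any prescribed number of cycles.

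## 1. Introduction

We study Krylov subspace approximations of the bilinear form
$$
\mathbf u^\top f(A)\mathbf v, \tag{1.1}
$$
where $A\in\mathbb C^{n\times n}$, $\|\mathbf u\|=\|\mathbf v\|=1$ in the 2-norm, and $f$ is analytic. Transition probabilities of Markov chains, communicabilities in directed networks and impulse responses of linear systems all have this form, with $f$ an exponential and $A$ nonsymmetric.

For real symmetric $A$ and real $\mathbf u=\mathbf v$, the Lanczos approximation of (1.1) is a Gauss rule for a positive measure, and its convergence is classical [9]. The Arnoldi method also has a convergence theory, due to Saad [21] and Hochbruck and Lubich [12], with a posteriori bounds in [13, 14]. In both cases orthogonality confines the Ritz values to the numerical range of $A$.

The bi-Lanczos method avoids the growing cost of Arnoldi by an oblique projection. It yields a Gauss rule for a complex functional, whose algebraic theory is surveyed by Pozza and Pranić [19]. Look-ahead [8] steps over rules that do not exist, but it does not control the nodes of those that do. Greenbaum [10] showed that the left starting vector can make a long initial part of the recurrence essentially arbitrary. Convergence results have therefore relied on hypotheses about the computed tridiagonal matrix, such as boundedness of its entries [4, 12].

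The same difficulty is familiar in Padé approximation, where the Ritz values appear as poles. Diagonal approximants of entire functions converge in capacity [18], but can diverge pointwise [23]. Baker, Gammel and Wills [3] conjectured that a subsequence always converges locally uniformly. Lubinsky proved this for very rapidly decaying coefficients [16]. Lubinsky [17] and Buslaev [5] disproved it in general.

Xue, Yue and Gu [24] recently proposed to approximate (1.1) through the Hessenberg decomposition [2] of the Induced Dimension Reduction method IDR($s$) [22]. They derive an error expansion for a fixed number of steps, under an assumption on the numerical range of the projected matrix. They also point to spurious Ritz values as an unresolved difficulty. Whether the error becomes small as the iteration proceeds is left open.

We give a deterministic answer. Among the first $m$ bi-Lanczos rules, one that is recognizable from the recurrence coefficients has its nodes within a logarithmic factor of $\|A\|$ (Theorem 3.1 and Corollary 3.5). For the exponential and large $\|A\|$, it reaches absolute accuracy $\mathrm{tol}$ with
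$$
m=O\bigl(\|A\|\log\|A\|\log\log\|A\|+\log(1/\mathrm{tol})\bigr),
$$
whatever $n$, $A$, $\mathbf u$ and $\mathbf v$ are. To our knowledge, no convergence bound for these rules was previously known for arbitrary data. The result covers IDR(1) with shadow vector $\mathbf u$, as long as that process does not break down. For $s\ge2$ its analogue at completed cycles is false (Proposition 4.1), but a postprocessing of the Hessenberg matrix restores it.

The main idea is to regard the moments $\mathbf u^\top A^k\mathbf v$ as complex variables. A maximum principle then shows that the worst case occurs when all weighted Hankel determinants have equal modulus, so that near-breakdowns need not be analyzed at all. The maximum principle for analytic polyhedra is classical. In the nilpotent case, the finiteness property behind it is known from the theory of the Toda lattice [15]. The extremal case is treated with Pólya's theorem on sublevel sets of polynomials.

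Section 2 recalls the two methods. Section 3 proves the error bounds and states the algorithm. Section 4 gives examples that delimit the results, and Section 5 concludes. Two lemmas are proved in Appendix A. Arithmetic is exact throughout, and logarithms are natural.

## 2. The IDR($s$) method and Gauss rules

Given a shadow matrix $P$ with $s$ columns and shifts $\mu_1,\mu_2,\dots$, the IDR($s$) process, if it does not break down, produces
$$
AV_m=V_mH_m+h_{m+1,m}\mathbf v_{m+1}\mathbf e_m^\top,\qquad \mathbf v_1=\mathbf v, \tag{2.1}
$$
with $H_m$ unreduced upper Hessenberg. The approximation of [24] is
$$
F_m=\mathbf u^\top V_mf(H_m)\mathbf e_1 .
$$
Write $\mathcal L(\varphi)=\mathbf u^\top\varphi(A)\mathbf v$. By (2.1), $p(A)\mathbf v=V_mp(H_m)\mathbf e_1$ whenever $\deg p<m$. Hence $F_m=\mathcal L(p)$, where $p$ is the Hermite interpolant of $f$ at the zeros of $\chi_m(x)=\det(xI-H_m)$.

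The only further property of IDR($s$) that we use is its polynomial form [11, 22]. At the end of the $j$th cycle, that is, for $m=j(s+1)$,
$$
\chi_m(x)=\psi(x)\prod_{i=1}^j(x-\mu_i),\qquad P^\top A^i\psi(A)\mathbf v=0\quad(0\le i<j), \tag{2.2}
$$
where $\psi$ is monic of degree $sj$.

For a linear functional $\mathcal L$, define
$$
c_k=\mathcal L(x^k),\qquad D_0=1,\qquad D_k=\det(c_{i+j})_{i,j=0}^{k-1}.
$$
If $D_r\ne0$, there is a unique monic polynomial $\pi_r$ of degree $r$ with $\mathcal L(x^i\pi_r)=0$ for $i<r$. The *Gauss rule* is $G_r(f)=\mathcal L(p)$, where $p$ interpolates $f$ at the zeros of $\pi_r$. We set $G_0=0$. The rule is exact for polynomials of degree at most $2r-1$ and depends only on $c_0,\dots,c_{2r-1}$.

For the functional of (1.1), $G_r(f)$ is the $r$th approximation of bi-Lanczos started from $\mathbf v$ and $\mathbf u$, with look-ahead if an earlier $D_k$ vanishes. The zeros of $\pi_r$ are its Ritz values [19]. As long as no determinant vanishes, we have [6]
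$$
\pi_k=(x-a_k)\pi_{k-1}-b_{k-1}\pi_{k-2},\qquad b_k=\frac{D_{k+1}D_{k-1}}{D_k^2}, \tag{2.3}
$$
with $\pi_{-1}=0$. Thus the $D_k$ are available from the recurrence coefficients.

Let $\mathcal L$ and $G_r$ act on the variable $x$, and put
$$
g(z)=\mathcal L\Bigl(\frac1{z-x}\Bigr),\qquad R_r(z)=G_r\Bigl(\frac1{z-x}\Bigr),\qquad Q_r(z)=\mathcal L\Bigl(\frac{\pi_r(x)}{z-x}\Bigr).
$$
The interpolation error of $1/(z-x)$ is $\pi_r(x)/(\pi_r(z)(z-x))$. Therefore
$$
g-R_r=Q_r/\pi_r. \tag{2.4}
$$

**Lemma 2.1.**

1. If $s=1$, $P=\mathbf u$ and $D_r\neq0$, then $F_{2r}=G_r(f)$ whenever $F_{2r}$ is defined.
2. For any $s$ and $P$, a decomposition (2.1) of length $2m$ determines $D_0,\dots,D_m$ and all existing rules $G_r$ with $r\le m$, through $H_{2m}$ and $V_{2m}^\top\mathbf u$.

*Proof.* In the first case, (2.2) gives $\psi=\pi_r$. The interpolant $p$ defining $F_{2r}$ has degree less than $2r$ and matches $f$ at the zeros of $\pi_r$. Hence $\mathcal L(p)=G_r(p)=G_r(f)$. The second statement follows from $c_k=\mathbf u^\top V_{2m}H_{2m}^k\mathbf e_1$ for $k<2m$. ∎

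## 3. Error analysis of the selected approximation

### 3.1. Ritz values and errors at dominant steps

Let $\gamma,\varepsilon>0$. We call a step $r\in\{0,\dots,m\}$ *$(\gamma,\varepsilon)$-dominant up to $m$* if it maximizes
$$
\frac{|D_k|}{\varepsilon^k\gamma^{k(k-1)}},\qquad 0\le k\le m. \tag{3.1}
$$
The value at $k=0$ is $1$. So a dominant step always has $D_r\ne0$, and its Gauss rule exists.

Let $K\subset\mathbb C$ be an infinite compact set containing the spectrum of $A$, and suppose that
$$
|\mathbf u^\top\varphi(A)\mathbf v|\le M\max_K|\varphi| \tag{3.2}
$$
for all rational $\varphi$ with poles off $K$. Such sets exist for every $A$. Von Neumann's inequality gives $M=1$ for a disk centered at $0$ of radius at least $\|A\|$. Any convex compact set containing the numerical range admits $M=1+\sqrt2$ [7].

Define
$$
\tau_m=\max_{x_0,\dots,x_m\in K}\ \prod_{i<j}|x_i-x_j|^{2/(m(m+1))},\qquad
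\Lambda(N,t)=520\,\log N\,\log(3+t+\log N).
$$
The numbers $\tau_m$ are nonincreasing and tend to the logarithmic capacity of $K$ [20, Section 5.5]. The following theorem is our main result.

**Theorem 3.1.** Assume (3.2). Let $m\ge1$, and let $\gamma,\varepsilon>0$ satisfy
$$
\gamma\ge\tau_m,\qquad \varepsilon\ge4M(\tau_m/\gamma)^m .
$$
Let $r$ be $(\gamma,\varepsilon)$-dominant up to $m$, and put $\delta=\gamma\,\Lambda(2m,\operatorname{diam}K/\gamma)$. Then:

1. Every Ritz value of step $r$ is at distance less than $\delta$ from $K$.
2. If $\operatorname{dist}(z,K)\ge\delta+\gamma$, then $|g(z)-R_r(z)|\le\varepsilon/\gamma$.
3. Let $\Gamma$ be a contour at distance at least $\delta+\gamma$ from $K$ that encloses the $\delta$-neighborhood of $K$ once. If $f$ is analytic on and inside $\Gamma$, then
$$
|\mathbf u^\top f(A)\mathbf v-G_r(f)|\le\frac{\varepsilon}{2\pi\gamma}\int_\Gamma|f(z)|\,|dz| .
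$$

The proof uses two lemmas. For the first, let $T$ be a tridiagonal matrix of order $N$ with diagonal entries $a_k$ and products $b_k=T_{k,k+1}T_{k+1,k}$. Let $C_{i,j}(z)$ be the characteristic polynomial of its principal submatrix with indices $i,\dots,j$, with the conventions $C_{i,i-1}=1$ and $C_{i,i-2}=0$. Set
$$
X_k=\frac{b_kC_{1,k-1}C_{k+2,N}}{C_{1,N}}\quad(1\le k<N),\qquad
Y_k=\frac{C_{1,k-1}C_{k+1,N}}{C_{1,N}}\quad(1\le k\le N),
$$
and $X_0=X_N=0$.

**Lemma 3.2.** Let $N\ge2$, let $|b_k|\le1$ for all $k$, and let $\Sigma$ be the spectrum of $T$. If $\operatorname{dist}(z,\Sigma)\ge\Lambda(N,\operatorname{diam}\Sigma)$, then $|X_k(z)|\le1/8$ and $|Y_k(z)|\le3/8$ for all $k$.

No bound on the diagonal of $T$ is assumed here.

**Lemma 3.3.** Let $D_1,\dots,D_N$ be homogeneous polynomials of positive degree on $\mathbb C^N$ whose only common zero is $0$, and let $\theta>0$. The maximum modulus of any polynomial on the set $\{c:|D_k(c)|\le\theta\text{ for all }k\}$ is attained at a point where $|D_k(c)|=\theta$ for all $k$.

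Both lemmas are proved in Appendix A. We first apply them to functionals with finite support.

**Theorem 3.4.** Let $\omega$ be a monic polynomial of degree $N\ge2$ with zero set $\Sigma$. Let $\mathcal L$ be a linear functional on the rational functions with poles off $\Sigma$, such that $\mathcal L(\omega\varphi)=0$ for all such $\varphi$. Let $r$ be $(\gamma,\varepsilon)$-dominant up to $N$, and suppose that $\operatorname{dist}(z,\Sigma)\ge\gamma\Lambda(N,\operatorname{diam}\Sigma/\gamma)$. Then $\pi_r(z)\ne0$ and
$$
|g(z)-R_r(z)|\le\frac{3\,\varepsilon\gamma^{2r-1}}{8\,|\pi_r(z)|^2}. \tag{3.3}
$$
If $r+1\le N$ is also dominant, then
$$
|g(z)-R_{r+1}(z)|\le\tfrac18|R_{r+1}(z)-R_r(z)|. \tag{3.4}
$$

*Proof.* Replacing $\mathcal L$ by $\varphi\mapsto\varepsilon^{-1}\mathcal L(\varphi(x/\gamma))$ divides $D_k$ by $\varepsilon^k\gamma^{k(k-1)}$. It replaces $\Sigma$ by $\Sigma/\gamma$, $g(z)$ by $\gamma g(\gamma z)/\varepsilon$, and $\pi_r(z)$ by $\gamma^{-r}\pi_r(\gamma z)$. We may therefore assume $\gamma=\varepsilon=1$.

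Put $\theta=|D_r|$. Then $\theta\ge1$ and $|D_k|\le\theta$ for all $k\le N$. If $D_N\ne0$, then $\pi_N=\omega$, $Q_N=0$ and $R_N=g$. This settles the case $r=N$, and also (3.4) when $r+1=N$. Assume $r<N$ from now on.

*The space of functionals.* Keep $\omega$ and $z$ fixed, and consider all functionals satisfying the hypothesis on $\mathcal L$. They form the dual of $\mathbb C[x]/(\omega)$, with coordinates $c=(c_0,\dots,c_{N-1})$. Higher moments are linear in $c$, so $D_k$ is a homogeneous polynomial of degree $k$ in $c$.

If $c_j$ is the first nonzero coordinate of $c$, then the Hankel matrix of order $j+1$ is anti-triangular and $D_{j+1}=\pm c_j^{j+1}$. Hence $D_1,\dots,D_N$ have no common zero except $0$, and none of them vanishes identically.

Let $\Delta_k(x)$ be the determinant of order $k+1$ whose first $k$ rows are $(c_i,\dots,c_{i+k})$, $0\le i<k$, and whose last row is $(1,x,\dots,x^k)$. Put $S_k(z)=\mathcal L(\Delta_k(x)/(z-x))$. Both $\Delta_k(z)$ and $S_k(z)$ are polynomials in $c$. When $D_k\ne0$, they equal $D_k\pi_k(z)$ and $D_kQ_k(z)$.

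*Functionals without breakdown.* Suppose that $D_1,\dots,D_N$ are all nonzero. Let $T$ have the diagonal $a_k$ and subdiagonal $b_k$ of (2.3), and superdiagonal $1$. Then $\pi_k=C_{1,k}$ and $\omega=C_{1,N}$, so the spectrum of $T$ is $\Sigma$.

Divide (2.3) by $z-x$ and apply $\mathcal L$. Since $Q_N=0$, this gives
$$
(zI-T)(Q_0,\dots,Q_{N-1})^\top=c_0\mathbf e_1 .
$$
By Cramer's rule and $c_0b_1\cdots b_k=D_{k+1}/D_k$,
$$
Q_k=\frac{D_{k+1}}{D_k}\,\frac{C_{k+2,N}}{C_{1,N}} .
$$
Consequently,
$$
\Delta_{k-1}S_k=D_k^2X_k\quad(1\le k<N),\qquad \Delta_kS_k=D_kD_{k+1}Y_{k+1}\quad(0\le k<N). \tag{3.5}
$$
The determinant expansion
$$
C_{1,N}=C_{1,k}C_{k+1,N}-b_kC_{1,k-1}C_{k+2,N} \tag{3.6}
$$
also gives $\Delta_kS_{k-1}=D_k^2(1+X_k)$. Hence
$$
\Delta_kS_{k-1}-\Delta_{k-1}S_k=D_k^2\qquad(1\le k<N). \tag{3.7}
$$
This polynomial identity holds on a dense set of $c$, and therefore for all $c$.

*The maximum principle.* At a point where $|D_1|=\dots=|D_N|=\theta$, formula (2.3) gives $|b_1|=1/\theta\le1$ and $|b_k|=1$ for $k\ge2$. Lemma 3.2 and (3.5) then yield
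$$
|\Delta_{k-1}(z)S_k(z)|\le\theta^2/8,\qquad|\Delta_k(z)S_k(z)|\le3\theta^2/8, \tag{3.8}
$$
in the respective ranges of $k$. The products on the left are polynomials in $c$. By Lemma 3.3, (3.8) holds whenever all $|D_k|\le\theta$. In particular, it holds for the given functional.

*Conclusion.* Suppose that $r\ge1$ and $\pi_r(z)=0$. Then (3.7) gives $|\Delta_{r-1}(z)S_r(z)|=\theta^2$, contrary to (3.8). So $\pi_r(z)\ne0$.

The second bound in (3.8), with $k=r$, says that $|\pi_r(z)Q_r(z)|\le3/8$. With (2.4), this is (3.3).

Finally, let $k=r+1<N$ be dominant too. By (2.4) and (3.7),
$$
R_k-R_{k-1}=\frac{D_k^2}{\Delta_{k-1}\Delta_k},\qquad g-R_k=\frac{\Delta_{k-1}S_k}{D_k^2}\,(R_k-R_{k-1}).
$$
Since $|D_k|=\theta$, (3.4) follows from (3.8). ∎

*Proof of Theorem 3.1.* Put $N=2m$. Let $\mathcal V_k$ be the maximum of $\prod_{i<j}|x_i-x_j|$ over $k$ points of $K$, so that $\mathcal V_k^2=\tau_{k-1}^{k(k-1)}$. Choose Fekete points $x_1,\dots,x_N\in K$, that is, points attaining $\mathcal V_N$. They are distinct because $K$ is infinite.

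Let $\omega(x)=\prod_i(x-x_i)$, and let $\ell_i$ be the Lagrange basis polynomials. Maximality gives $|\ell_i|\le1$ on $K$. Monotonicity of $\tau_k$ gives
$$
\max_K|\omega|\le\mathcal V_{N+1}/\mathcal V_N\le\tau_N^N\le\tau_m^{2m}.
$$

Define $\widetilde{\mathcal L}(\varphi)=\sum_i\mathcal L(\ell_i)\varphi(x_i)$. Its weights have modulus at most $M$, and it agrees with $\mathcal L$ on polynomials of degree less than $2m$. So the two functionals have the same $D_k$ for $k\le m$, and the same $\pi_r$ and $R_r$. For $m<k\le N$, the Cauchy–Binet formula gives
$$
|\widetilde D_k|\le\binom{2m}{k}M^k\mathcal V_k^2\le\bigl(4M\tau_m^{k-1}\bigr)^k\le\varepsilon^k\gamma^{k(k-1)} .
$$
The last step uses $(\tau_m/\gamma)^{k-1}\le(\tau_m/\gamma)^m$. Thus the indices beyond $m$ score at most $1$ in (3.1), and $r$ is dominant up to $N$ for $\widetilde{\mathcal L}$. Theorem 3.4 applies with $\Sigma\subset K$ and proves statement 1.

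The interpolation error formula and (3.2) give, for $z\notin K$,
$$
|g(z)-\widetilde g(z)|=\frac1{|\omega(z)|}\Bigl|\mathcal L\Bigl(\frac{\omega(x)}{z-x}\Bigr)\Bigr|\le\frac{M\tau_m^{2m}}{\operatorname{dist}(z,K)^{2m+1}}=:t_m(z). \tag{3.9}
$$
If $\operatorname{dist}(z,K)\ge\delta+\gamma$, then $t_m(z)\le\varepsilon/(4\gamma)$. Also $|\pi_r(z)|\ge\gamma^r$ by statement 1, so (3.3) gives $|\widetilde g(z)-R_r(z)|\le3\varepsilon/(8\gamma)$. Adding the two bounds proves statement 2.

Statement 3 follows from Cauchy's formula,
$$
\mathcal L(f)-G_r(f)=\frac1{2\pi i}\int_\Gamma f(z)\bigl(g(z)-R_r(z)\bigr)\,dz .\qquad∎
$$

For a disk, the theorem takes a simple form. Put
$$
\kappa_m=1044\,\log(2m)\,\log\bigl(4+\log(2m)\bigr).
$$

**Corollary 3.5.** Let $\nu>0$, $\|A\|\le\nu$, $m\ge1$ and $\rho\ge\kappa_m\nu$. Let $r$ be dominant up to $m$ for
$$
\gamma=2\rho/\kappa_m,\qquad\varepsilon=4(\kappa_m\nu/\rho)^m. \tag{3.10}
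$$
Then all Ritz values of step $r$ lie in $|z|<\rho$. For every $f$ analytic on $|z|\le\rho$,
$$
|\mathbf u^\top f(A)\mathbf v-G_r(f)|\le2\kappa_m\Bigl(\frac{\kappa_m\nu}{\rho}\Bigr)^m\max_{|z|=\rho}|f(z)|. \tag{3.11}
$$
In particular, if $m\ge\kappa_m\nu$ and $\rho=m$, then
$$
|\mathbf u^\top f(A)\mathbf v-G_r(f)|\le2\kappa_m\Bigl(\frac{e\kappa_m\nu}{m}\Bigr)^m \tag{3.12}
$$
simultaneously for all entire $f$ with $|f(z)|\le e^{|z|}$.

*Proof.* Take $K=\{|z|\le\nu\}$ and $M=1$. Hadamard's inequality for the Vandermonde determinant gives $\tau_m\le(m+1)^{1/m}\nu\le2\nu\le\gamma$. Since $\varepsilon=4(2\nu/\gamma)^m$, Theorem 3.1 applies.

Write $\ell=\kappa_m/1044$, so that $\ell\ge1$ and $\rho=522\ell\gamma$. Since $\operatorname{diam}K\le\gamma$, we have $\delta\le520\ell\gamma$. Hence $\rho\ge\nu+\delta+\gamma$. Now take $\Gamma=\{|z|=\rho\}$. ∎

**Remark 3.6.** If $m\ge e^2\kappa_m\nu$, the right side of (3.12) is at most $2\kappa_me^{-m}$. This gives the step count stated in the introduction. More generally, suppose that $f$ is entire and $|f(z)|\le C\exp(|z|^\sigma)$ for some $\sigma>0$. Taking $\rho=m^{1/\sigma}$ in (3.11), for large $m$, gives superlinear convergence, uniformly in $n$, $\mathbf u$, $\mathbf v$ and $\|A\|\le\nu$.

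**Remark 3.7.** For $n\ge2$, Theorem 3.4 applies directly to (1.1), with $\omega$ the characteristic polynomial of $A$. At a step that is dominant up to $n$, it places the Ritz values near the *spectrum* of $A$, with no dependence on the departure from normality. Unlike Theorem 3.1, this version needs all $n$ determinants.

### 3.2. A computable error bound and selection criterion

The indicator proposed in [24] is the leading term of an error expansion. For the resolvent and the Gauss rules, the corresponding first neglected term is
$$
I_r(z)=R_{r+1}(z)-R_r(z)=\frac{D_{r+1}}{D_r\,\pi_r(z)\pi_{r+1}(z)}.
$$
Dominance is a checkable condition under which this term can be trusted.

**Proposition 3.8.** Under the hypotheses of Theorem 3.1, let $\operatorname{dist}(z,K)\ge\delta$, and let $t_m(z)$ be as in (3.9). Then
$$
|g(z)-R_r(z)|\le\frac{3\,\varepsilon\gamma^{2r-1}}{8\,|\pi_r(z)|^2}+t_m(z).
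$$
If $r+1\le m$ is also dominant, then
$$
|g(z)-R_r(z)-I_r(z)|\le\tfrac18|I_r(z)|+t_m(z).
$$

*Proof.* Apply (3.3) and (3.4) to $\widetilde{\mathcal L}$, and add (3.9). ∎

Dominant steps are the points where a line of slope $\log\varepsilon$ touches the graph of $k\mapsto\log|D_k|-k(k-1)\log\gamma$ from above. The second estimate therefore applies to every edge of length one of the upper convex hull of that graph, provided its slope is an admissible $\log\varepsilon$.

By Lemma 2.1, the selected rule can be computed without products with $A^\top$.

**Algorithm 3.1** (selected Gauss rule from an IDR($s$) decomposition).

*Input:* $A,\mathbf u,\mathbf v,f$, a bound $\nu\ge\|A\|$, and a tolerance.

1. Choose $m$ and $\rho\ge\kappa_m\nu$ such that $f$ is analytic on $|z|\le\rho$ and the right side of (3.11) is below the tolerance.
2. Run $2m$ steps of IDR($s$) with any shadow matrix and shifts. Keep $H_{2m}$ and $\mathbf y=V_{2m}^\top\mathbf u$.
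3. Compute $D_0,\dots,D_m$ for the functional $\varphi\mapsto\mathbf y^\top\varphi(H_{2m})\mathbf e_1$.
4. Choose $r$ maximizing (3.1) with the parameters (3.10), and return $G_r(f)$.

Step 1 is possible for every entire function of finite order, by Remark 3.6. If step 2 completes, the output satisfies (3.11), however ill conditioned $V_{2m}$ is and wherever the eigenvalues of $H_{2m}$ lie.

## 4. Examples

All examples are exact. Let $Z_n$ be the shift matrix of order $n$, with $Z_n\mathbf e_k=\mathbf e_{k+1}$ for $k<n$ and $Z_n\mathbf e_n=0$.

**Example 1.** The rate in (3.12) is sharp up to replacing $\nu$ by $O(\kappa_m)\nu$. Take $A=\nu Z_{m+1}$, $\mathbf v=\mathbf e_1$ and $\mathbf u=\mathbf e_{m+1}$. Then $c_0=\dots=c_{m-1}=0$, so $G_0=0$ is the only Gauss rule with $r\le m$. Its error for the exponential is $\nu^m/m!\ge(\nu/m)^m$. The $m$-step Arnoldi approximation has the same error.

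**Example 2.** Some selection of steps is necessary. Take $A=Z_2$, $\mathbf v=\mathbf e_1$ and $\mathbf u=(t,\sqrt{1-t^2})^\top$. Then
$$
G_1(\exp)=t\exp\bigl(\sqrt{1-t^2}/t\bigr)\to\infty\qquad(t\downarrow0),
$$
while $\mathbf u^\top e^A\mathbf v\to1$.

**Example 3.** For $s=1$ and $P=\mathbf u$, Lemma 2.1 and Corollary 3.5 show that, absent breakdown, one of $F_0=0,F_2,\dots,F_{2m}$ satisfies (3.12). Adding shadow vectors destroys this property.

**Proposition 4.1.** Let $s\ge2$, $J\ge1$, $B>0$ and $f=\exp$. There exist a real matrix $A$ with $\|A\|=1$, real unit vectors $\mathbf u,\mathbf v$, and a real full-rank shadow matrix $P$ with first column $\mathbf u$, with the following properties. The exact value $\mathbf u^\top e^A\mathbf v$ lies in $[1/2,e]$. For all shifts and every $j=1,\dots,J$, condition (2.2) determines $\chi_{j(s+1)}$ uniquely, this polynomial has a real zero larger than $B$, and
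$$
|F_{j(s+1)}|>B .
$$

*Proof.* Take $n=J(s+1)+1$, $A=Z_n$ and $\mathbf v=\mathbf e_1$. For $\xi\ge2$, let
$$
U_1=[0,1/2],\qquad U_i=[i\xi,i\xi+1]\quad(2\le i\le s).
$$
Let $\mathbf p_i$ have the entries $\int_{U_i}x^k\,dx$, $0\le k<n$. Then $\mathbf p_i^\top q(A)\mathbf v=\int_{U_i}q\,dx$ whenever $\deg q<n$.

We have $1/2\le\|\mathbf p_1\|\le1$. Put $\mathbf u=\mathbf p_1/\|\mathbf p_1\|$ and $P=[\mathbf u,\mathbf p_2,\dots,\mathbf p_s]$. The entries of $\mathbf u$ are positive and the first is at least $1/2$, so $1/2\le\mathbf u^\top e^A\mathbf v\le e$.

Fix $j\le J$ and let $m=j(s+1)$. Condition (2.2) says that $\psi$ is orthogonal on each $U_i$ to all polynomials of degree less than $j$. We use the classical argument for Angelesco systems: a nonzero real polynomial with this property changes sign at least $j$ times in each $U_i$. So there is no nonzero solution of degree less than $sj$, and the monic solution of degree $sj$ exists and is unique. The case $j=1$ also shows that $P$ has full rank.

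Write $\psi=\psi_1\psi_2$, where the monic factor $\psi_1$ has $j$ zeros in $U_1$. All zeros of $\psi_2$ are real and at least $2\xi$.

The interpolants of $e^x$ at the zeros of $\chi_m$ and at the zeros of $\psi_1\psi$ differ by $\psi$ times a polynomial of degree less than $j$. They therefore have the same integral over $U_1$. If $t_1,\dots,t_m$ are the zeros of $\psi_1\psi$, it follows that
$$
\int_{U_1}e^x\,dx-\|\mathbf p_1\|F_m=\int_{U_1}\psi_1(x)^2\,\psi_2(x)\,\exp[t_1,\dots,t_m,x]\,dx .
$$
On $U_1$, the factor $\psi_2$ has constant sign and modulus at least $1$. All nodes of the divided difference are nonnegative, and one exceeds $\xi$. The Hermite–Genocchi formula and Jensen's inequality thus give
$$
\exp[t_1,\dots,t_m,x]\ge e^{\xi/(m+1)}/m!\,.
$$
Finally, $\int_{U_1}\psi_1^2\,dx$ is bounded below by a positive number depending only on $j$, because $\psi_1$ is monic. Hence $|F_m|\to\infty$ as $\xi\to\infty$. One sufficiently large $\xi>B$ serves for all $j\le J$. ∎

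The linear systems that determine $\psi$ in this proof are nonsingular. For fixed shifts, the large errors therefore persist under small perturbations of the data, so they are not caused by an exact degeneracy.

## 5. Conclusions

For every matrix and every pair of unit vectors, a weighted Hankel determinant identifies a bi-Lanczos step whose Ritz values are controlled. For the exponential, the error at that step decays at the best possible worst-case rate, up to a factor $O(\log m\log\log m)$ multiplying $\|A\|$. Uncorrected IDR($s$) with $s\ge2$ has no such guarantee at completed cycles, but the selected rule can be recovered from its Hessenberg decomposition.

The results have three limitations. They concern exact arithmetic. The constants are far too large for practical parameter choices. The function must be analytic on an enlarged set, so a square root is covered only when its branch cut is sufficiently far from $K$. We do not know whether $\kappa_m$ can be replaced by a constant for some other choice of step.

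## Appendix A. Proofs of the two lemmas

### A.1. Proof of Lemma 3.2

We use Pólya's theorem [1] in the following form. If $p$ is a monic polynomial of degree $j\ge1$ with real zeros, then $\{t\in\mathbb R:|p(t)|\le4^j\}$ has measure at most $16$.

Now let $p$ be monic of degree $j$ with complex zeros $\zeta_i$. On the circle $|z-z_0|=t$ we have $|p(z)|\ge\prod_i\bigl|t-|\zeta_i-z_0|\bigr|$. Therefore
$$
|p(z)|>4^j\quad\text{on the whole circle }|z-z_0|=t, \tag{A.1}
$$
for all radii $t$ outside a set of measure at most $16$.

**Step 1: a circle on which two continued fractions are small.** Let $\lambda\ge4$ and $\delta=65\lambda\log N$. Suppose that $z_0$ satisfies
$$
|z-a_i|+1\le e^\lambda\qquad\text{for all }i\text{ and all }|z-z_0|\le\delta. \tag{A.2}
$$
Fix $k\in\{0,\dots,N-1\}$, and put
$$
w^+=\frac{C_{k+2,N}}{C_{k+1,N}},\qquad w^-=\frac{C_{1,k-1}}{C_{1,k}} .
$$
Note that $w^-=0$ if $k=0$. We claim that $|w^\pm|\le1/3$ on some circle $|z-z_0|=t$ with $0<t<\delta$.

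Let $J=N-k$. For $0\le j\le J$, put $p_j=C_{k+1,k+j}$ and $q_j=C_{k+2,k+j}$. For $j<j'$,
$$
q_{j'}p_j-q_jp_{j'}=b_{k+1}\cdots b_{k+j}\,C_{k+j+2,\,k+j'} . \tag{A.3}
$$
Indeed, the case $j'=j+1$ follows by induction on $j$ from the three-term recurrence. Both sides vanish at $j'=j$ and satisfy the same recurrence in $j'$, which gives the general case.

By (A.2) and $|b_i|\le1$, the same recurrence shows that $|C_{i,i+l-1}(z)|\le e^{\lambda l}$ for $|z-z_0|\le\delta$.

Define indices
$$
j_0=0,\qquad j_{i+1}=\min\{J,\ j_i+1+\lfloor j_i/\lambda\rfloor\},
$$
and stop at the first $L$ with $j_L=J$. We have $j_i\ge(1+1/\lambda)^{i-1}$ for $1\le i<L$. Hence
$$
L\le2+(\lambda+1)\log N\le2\lambda\log N,
$$
where the last step uses $(\lambda-1)\log N\ge3\log2>2$.

Apply (A.1) to $p_{j_1},\dots,p_{j_L}$. This excludes radii of total measure at most $32\lambda\log N$. Consider any remaining circle of radius less than $\delta$. Since $j_{i+1}-j_i-1\le j_i/\lambda$, identity (A.3) gives on this circle
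$$
|w^+|\le\sum_{i=0}^{L-1}\Bigl|\frac{q_{j_{i+1}}}{p_{j_{i+1}}}-\frac{q_{j_i}}{p_{j_i}}\Bigr|
\le\sum_{i=0}^{L-1}\frac{e^{j_i}}{4^{2j_i+1}}\le\frac1{4(1-e/16)}<\frac13 .
$$
The same argument, with the indices $k,k-1,\dots,1$, bounds $w^-$. The excluded radii have total measure at most $64\lambda\log N<\delta$. This proves the claim.

**Step 2: from the circle to its center.** Suppose in addition that $\operatorname{dist}(z_0,\Sigma)\ge\delta$. By (3.6), with $b_0=0$,
$$
X_k=\frac{b_kw^-w^+}{1-b_kw^-w^+},\qquad Y_{k+1}=\frac{w^+}{1-b_kw^-w^+}.
$$
On the circle from Step 1 we thus have $|X_k|\le1/8$ and $|Y_{k+1}|\le3/8$. By their definitions, these two functions have poles only in $\Sigma$, so they are analytic on the closed disk. The maximum principle gives the same bounds at $z_0$. This holds for every $k$.

**Step 3: removing the assumption on the diagonal.** Put
$$
d=\operatorname{diam}\Sigma,\qquad y=3+d+\log N,\qquad\alpha=\max_i\operatorname{dist}(a_i,\Sigma).
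$$
Choose
$$
\lambda=\max\{8\log y,\ \alpha/(65\log N)\},\qquad\delta=65\lambda\log N .
$$
Then $\lambda\ge4$ and $\alpha\le\delta$. If $\operatorname{dist}(z_0,\Sigma)=\delta$ and $|z-z_0|\le\delta$, then
$$
|z-a_i|+1\le1+d+3\delta\le195\lambda y\le e^\lambda .
$$
The last inequality holds because $e^\lambda/\lambda\ge y^8/(8\log y)\ge195y$ for $y\ge3$.

So (A.2) holds, and Step 2 gives the bounds on $X_k$ and $Y_k$ at all points at distance exactly $\delta$ from $\Sigma$. These functions are analytic off $\Sigma$ and vanish at infinity. By the maximum principle, the bounds hold wherever $\operatorname{dist}(z,\Sigma)\ge\delta$.

Expanding $C_{1,N}$ along row $i$ gives
$$
(z-a_i)Y_i=1+X_{i-1}+X_i .
$$
The right side has modulus at least $3/4$ wherever $\operatorname{dist}(z,\Sigma)\ge\delta$. Hence no $a_i$ lies in that region, which means that $\alpha<\delta$. By the choice of $\lambda$, this forces $\lambda=8\log y$. Therefore $\delta=\Lambda(N,d)$. ∎

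### A.2. Proof of Lemma 3.3

The function $\max_k|D_k(c)|^{1/\deg D_k}$ is continuous, positively homogeneous of degree one, and positive on the unit sphere. So the set $\mathcal P=\{c:|D_k(c)|\le\theta\text{ for all }k\}$ is compact.

Let $\Phi$ be a polynomial. Among the points of $\mathcal P$ that maximize $|\Phi|$, choose a point $c^*$ of largest Euclidean norm. Suppose that $|D_k(c^*)|<\theta$ for some $k$.

The $N-1$ equations $D_i(c)=D_i(c^*)$, $i\ne k$, define an algebraic set of dimension at least one at $c^*$. This set contains an algebraic curve through $c^*$. Parametrizing a branch of the curve gives a nonconstant holomorphic map $t\mapsto c(t)$ into the set, with $c(0)=c^*$.

For small $|t|$ we have $c(t)\in\mathcal P$. The function $\Phi(c(t))$ has a local maximum of its modulus at $t=0$, so it is constant. By the choice of $c^*$, it follows that $\|c(t)\|\le\|c^*\|$ for small $|t|$. But $c(t)$ is nonconstant, so by Parseval's identity the mean of $\|c(t)\|^2$ over a small circle exceeds $\|c^*\|^2$. This contradiction shows that $|D_k(c^*)|=\theta$ for every $k$. ∎
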